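# ADAPTIVE SEARCH AMONG FALSE TARGETS: THE VALUE OF FEEDBACK AND THE APPROXIMATION OF OPTIMAL PLANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary target is sought in finitely many cells with concave detection functions. A random number $N$ of false targets, placed independently with a common distribution, produce contacts which must be investigated. The criterion is the mean time to find the target, less the time spent investigating the target itself. For every distribution of $N$ with finite positive mean, the supremum over search problems of the fraction saved by adapting to the contacts is shown to be exactly half the total variation distance between $N+1$ and the size-biased version of $N$. In particular, for Poisson $N$ an explicit index plan is optimal among all adaptive plans, even if investigations may be postponed and interrupted.

When contacts are investigated immediately, $N$ is bounded, and the detection functions are piecewise linear or exponential, we compute an incremental plan within a factor $1+\varepsilon$ of the adaptive optimum in time $2^{O(\varepsilon^{-6})}$ times a polynomial in the size of the data. Unless P = NP, this optimum cannot be so approximated in time which is also polynomial in $1/\varepsilon$, even with piecewise linear detection functions and at most one false target.

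## 1. INTRODUCTION

We first explain how the problem arises, and then give the model and the results.

A searcher whose sensor responds to false targets learns about them as he goes. The classical plans make no use of this. Stone and Stanshine [10] and Stone, Stanshine, and Persinger [11] optimize over plans laid down in advance. Stone [8] showed that such plans can be approximated by Δ plans, which place one increment of effort at a time in the cell where a simple ratio is largest. Two questions remain. How much could be saved by adapting to the contacts? Can the best adaptive plan also be approximated incrementally?

Dobbie [2] showed that the optimal plan depends in general on the number of false targets found. He formulated the adaptive problem for a bounded number of false targets investigated on contact, outlined a method of solution, and worked an example. Semiadaptive plans, which repeatedly recompute the nonadaptive optimum from the current posterior, are described in Chapter VI of [9] and studied numerically in [6]. We know of no earlier general bound on the gain from adaptation, and of no efficient method guaranteed to approach the adaptive optimum.

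The model is that of Section 4 of [8], with the Poisson assumption removed. The target is in cell $j$, $1\le j\le J$, with probability $p_j$. There are $N$ false targets, where $\Pr\{N=n\}=P_n$ and $EN=m$. Given $N$, they are placed independently, each in cell $j$ with probability $d_j$. Put $\delta_j=md_j$.

An object in cell $j$, real or false, is *contacted* when the broad search time spent in that cell reaches a threshold with distribution function $b_j$. It is *identified* when it has then been investigated for a length of time with distribution function $F_j$. Given the cells, all thresholds and lengths are independent, and the target is independent of the false targets. We assume throughout that

(1.1)

(a) $b_j$ is continuous and concave, $b_j(0)=0$, and $\int_0^\infty(1-b_j(z))\,dz<\infty$;

(b) $F_j(0)=0$, and $F_j$ has mean $T_j<\infty$;

(c) $p_j>0$, $d_j>0$, and $0<m<\infty$.

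Call $x=(j,z)$ the *position* of an object in cell $j$ with threshold $z$, and let $X=\{(j,z):z>0,\ b_j(z)<1\}$. Position $(j,z)$ is *swept* when cell $j$ has received broad search time $z$. On $X$ define the measures

$$w(dx)=p_j\,db_j(z),\qquad \nu(dx)=d_j\,db_j(z),\qquad \alpha(dx)=dz .$$

Thus $\alpha=aw$ and $m\nu=\gamma w$, where $a(j,z)=1/(p_jb_j'(z))$ and $\gamma(j,z)=\gamma_j=\delta_j/p_j$. Here $b_j'$ is the right derivative, so $a$ is nondecreasing in $z$.

A *configuration* is a finite set of objects $(x,\ell)$ with distinct positions $x$ and investigation lengths $\ell$. A *plan* assigns measurably to each configuration a *run*, which gives the time devoted by time $t$ to each cell and to each contacted object. These amounts are continuous and nondecreasing, and they sum to $t$ as long as work remains. No time is given to an identified object or to a completely swept cell. A run continues as though every object were false. The actual search is the run on all the objects, stopped when the real one is identified.

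The only restriction on the use of information is this: if two configurations cannot be told apart by what the run on one of them has revealed by time $t$, then their runs agree up to time $t$. Randomized plans are mixtures of plans and cannot lower the infima below. A plan is *nonadaptive* if deleting an object changes a run only by deleting the time spent on that object.

We consider two regimes, in both of which investigations may be postponed. In the *uninterrupted* regime, nothing else is done between the beginning and the end of an investigation. In the *interruptible* regime there is no such restriction. Investigation is *immediate* if it is uninterrupted and begins on contact.

Let $\mu$ be the mean time to identify the target, less the constant $\sum p_jT_j$ spent on the target itself. With immediate investigation this is the mean time to contact the target, as in [8]. In either regime, let $\mu^0$ and $\mu^*$ be the infima of $\mu$ over nonadaptive plans and over all plans. Define

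$$Q_n=\frac{(n+1)P_{n+1}}{m},\qquad \sigma=\frac12\sum_{n\ge0}|P_n-Q_n| . \tag{1.2}$$

Then $Q$ is a probability distribution, $0\le\sigma\le1$, and $\sigma=0$ exactly when $N$ is Poisson.

In Section 2, Theorem 2.3 finds an optimal nonadaptive plan and shows that in both regimes

$$(1-\sigma/2)\,\mu^0\le\mu^*\le\mu^0 . \tag{1.3}$$

Sections 3 and 4 concern $\mu^\dagger$, the infimum of $\mu$ over all plans with immediate investigation. Theorem 3.2 computes a plan within a factor $1+\varepsilon$ of $\mu^\dagger$, in polynomial time for fixed $\varepsilon$, when $N$ is bounded and the $b_j$ are piecewise linear or exponential. Its dependence on $\varepsilon$ is too large for direct operational use. Theorem 4.2 shows that in the piecewise linear case a polynomial dependence on $1/\varepsilon$ is impossible unless P = NP. Section 5 shows by example that the factor in (1.3) is best possible for every distribution of $N$, and that semiadaptive plans can miss the entire saving.

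Several tools are borrowed. The index in Section 2 is of the type introduced by Gittins [4] and Weitzman [13], and the device of charging for work through the index comes from Weber [12] and Kleinberg, Waggoner, and Weyl [5]. The comparison of $P$ with $Q$ is familiar in Poisson approximation [1]. The division of a search into stages at shifted geometric scales follows Sitters [7].

## 2. THE VALUE OF FEEDBACK

Let $\mathcal T=\{0,\infty\}$ in the uninterrupted regime and $\mathcal T=[0,\infty]$ in the interruptible regime. For $r\ge0$ and $L$ distributed as $F_j$, put

$$V_j(r)=\max_{\theta\in\mathcal T}\ \{rF_j(\theta)-\gamma_jE\min(L,\theta)\}.$$

The expression in braces is upper semicontinuous in $\theta$, so there is a largest maximizer $\theta_j(r)$. Let

$$Y_j(\ell)=\inf\{r:\theta_j(r)\ge \ell\}.$$

We write $E[Z;\mathcal E]$ for the expectation of $Z$ times the indicator of $\mathcal E$.

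**LEMMA 2.1:** Let $Y=Y_j(L)$. Then $Y$ is finite almost surely, $\{Y\le r\}=\{L\le\theta_j(r)\}$, and $V_j(r)=E(r-Y)^+$. Moreover,

$$\gamma_jE\min(L,\theta)\ge E[Y;L\le\theta]\qquad\text{for }\theta\in\mathcal T, \tag{2.1}$$

with equality when $\theta=\theta_j(r)$.

**PROOF:** Since $F_j$ is nondecreasing, so is $\theta_j$. If $r_i\downarrow r$, right continuity of $F_j$ shows that $\lim\theta_j(r_i)$ is a maximizer for $r$. Hence $\theta_j$ is right continuous, and $\{Y\le r\}=\{L\le\theta_j(r)\}$.

The function $V_j$ is convex, vanishes at $0$, and has subgradient $F_j(\theta_j(r))=\Pr\{Y\le r\}$ at $r$. Integration gives $V_j(r)=E(r-Y)^+$, and the case of equality in (2.1) follows. Since $V_j(r)\ge r-\gamma_jT_j$, we have $EY\le\gamma_jT_j$.

Let $\theta\in\mathcal T$ and suppose $r=Y_j(\theta)$ is finite. Then $Y\le r$ when $L\le\theta$, and $Y\ge r$ otherwise. Thus

$$\gamma_jE\min(L,\theta)\ge rF_j(\theta)-E(r-Y)^+=E[Y;L\le\theta].$$

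If $Y_j(\theta)=\infty$, then $\theta>\theta_j(r)$ for all $r$. The left side of (2.1) is then at least $E[Y;Y\le r]$ for all $r$, hence at least $EY$. This proves the lemma.

For $x=(j,z)$, let $\rho(x)$ be the unique solution of $V_j(\rho)=a(x)$, and put

$$R(x,\ell)=\max\{\rho(x),Y_j(\ell)\}.$$

Then $\rho$ is nondecreasing in $z$, and $\rho\ge a$. Order positions by $j$ and then by $z$. Define the *index plan* as follows:

*Give the sweeping of position $x$ the label $(\rho(x),x,0)$. Give instant $s$ of the investigation of a contact at $x$ the label $(R(x,s),x,s)$. Do the work in lexicographic order of the labels.*

Since $\alpha\{\rho\le r\}\le r$, only a finite amount of work has first label at most $r$. The plan is therefore well defined, and it is nonadaptive. In the uninterrupted regime $Y_j\equiv\gamma_jT_j$, investigation is almost surely immediate, and

$$\frac1{\rho(j,z)}=\frac{p_jb_j'(z)}{1+T_j\delta_jb_j'(z)} . \tag{2.2}$$

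This is the ratio used in [8] and [10].

For a nonnegative random variable $Z$ with an independent copy $Z'$, let

$$M(Z)=\tfrac12E\min(Z,Z').$$

We regard $a$, $Y$, and $R$ as random variables by evaluating them at the target $(x,L)$. By Lemma 2.1,

$$R=Y+(\rho-Y)^+,\qquad E[(\rho-Y)^+\mid x]=a(x). \tag{2.3}$$

**LEMMA 2.2:** $M(R)\le 2M(a)+2M(Y)$.

**PROOF:** For $0<u<1$, let $\phi_Z(u)$ be the minimum of $E[Zg]$ over random variables $0\le g\le1$ with $Eg\ge1-u$. This is the integral of the quantile function of $Z$ over $(0,1-u)$. Hence $M(Z)=\int_0^1\phi_Z(u)\,du$.

Taking the minimum of two optimal choices of $g$ gives

$$\phi_{Y+Z}(u)\le\phi_Y(u/2)+\phi_Z(u/2).$$

Thus $M(Y+Z)\le2M(Y)+2M(Z)$. For $Z=(\rho-Y)^+$, Jensen's inequality and (2.3) give $M(Z)\le M(a)$. This proves the lemma.

**THEOREM 2.3:** Assume (1.1). In either regime the index plan is optimal among nonadaptive plans, $\mu^0=M(R)<\infty$, and every plan satisfies

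$$\mu\ge(1-\sigma/2)\,\mu^0 .$$

**PROOF:** Fix a plan with $\mu<\infty$. Such plans exist by (1.1): divide broad search equally among the unfinished cells and investigate immediately.

Let $A_n$ be the mean broad search time used before the target is identified, given $N=n$. Let $B_n/m$ be the mean time spent by then on one specified false target, given $N=n+1$. By symmetry among the false targets,

$$\mu=\sum_nP_nA_n+\sum_nQ_nB_n . \tag{2.4}$$

Let $\xi$ consist of $n$ independent false targets. Independently, let $o=(x,L)$ and $o'=(y,L')$ be two objects, each distributed as the real target. Let $\chi$ indicate that, in the run on $\xi+o$, position $y$ is swept by the time $o$ is identified.

Runs which differ only in the length of the object at $y$ agree until that object has received the smaller length. We may therefore speak of the run on $\xi+o+(y,\infty)$. Let $\theta$ be the time given to $(y,\infty)$ in this run before $o$ is identified. Then $\theta$ belongs to $\mathcal T$, does not depend on $L'$, and vanishes if $\chi=0$. In the run on $\xi+o+o'$, the object $o'$ receives time $\min(L',\theta)$ before $o$ is identified. Since $\alpha=aw$ and $m\nu=\gamma w$,

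$$A_n=E[a(y)\chi],\qquad B_n=E[\gamma(y)\min(L',\theta)]. \tag{2.5}$$

Condition on $\xi$, $o$, and $y$, and apply (2.1) and (2.3). We obtain

$$B_n\ge E[Y(o');L'\le\theta],\qquad A_n+B_n\ge E[R(o');L'\le\theta].$$

Let $\mathcal E$ be the event that, in the run on $\xi+o+o'$, the object $o'$ is identified at a finite time and no later than $o$. On $\mathcal E$ we have $L'\le\theta$.

Suppose $Q_n>0$. Since $P_{n+1}>0$, $\mu<\infty$, and $w$ is absolutely continuous with respect to $\nu$, the object $o$ is almost surely identified in this run. Thus $\mathcal E$ and its image under the interchange of $o$ and $o'$ together cover almost every outcome. The run is unchanged by this interchange. It follows that

$$E[R(o');\mathcal E]\ge E[\min(R(o),R(o'));\mathcal E]\ge M(R),$$

and likewise for $Y$. Hence

$$A_n+B_n\ge M(R),\qquad B_n\ge M(Y)\qquad\text{if }Q_n>0. \tag{2.6}$$

Suppose $P_n>0$. The runs on $\xi$ and $\xi+o$ agree until $x$ is swept, which happens almost surely. So $\chi=1$ whenever the run on $\xi$ sweeps $y$ no later than $x$. The same symmetry gives

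$$A_n\ge M(a)\qquad\text{if }P_n>0. \tag{2.7}$$

Write the $n$th term of (2.4) as

$$\min(P_n,Q_n)(A_n+B_n)+(P_n-Q_n)^+A_n+(Q_n-P_n)^+B_n .$$

By (2.6), (2.7), and Lemma 2.2,

$$\mu\ge(1-\sigma)M(R)+\sigma[M(a)+M(Y)]\ge(1-\sigma/2)M(R). \tag{2.8}$$

Now consider the index plan. At a position $y$ in cell $j$, the expected work with first label at most $r$ has density

$$1_{\{\rho(y)\le r\}}\,[a(y)+\gamma_jE\min(L',\theta_j(r))]=E[R(o');R(o')\le r\mid y]$$

with respect to $w$. Here we used (2.3) and the case of equality in (2.1). By monotone convergence, the corresponding formula holds for first label less than $r$.

The target is identified before any work with label greater than $(R(o),x,L)$ is done. With pairs ordered lexicographically, the index plan therefore has

$$\mu\le E[R(o');\,(R(o'),y)<(R(o),x)]=M(R).$$

Finally, for a nonadaptive plan $A_n$ and $B_n$ do not depend on $n$. Its mean time is thus the same as for Poisson $N$ with mean $m$, and by (2.8) it is at least $M(R)$. Hence $\mu^0=M(R)$, and the theorem is proved.

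**COROLLARY 2.4:** If $N$ is Poisson, the index plan is optimal among all plans, in either regime.

With immediate investigation one expects this, because Poisson false targets already found say nothing about the others. A contact awaiting investigation, however, does carry information about the location of the target. The corollary shows that this information cannot be used to improve on the index plan. It also shows that the bound for Δ plans in Corollary 4.1 of [8], under its hypotheses and (1.1), holds against all adaptive plans with uninterrupted investigation.

## 3. APPROXIMATION OF OPTIMAL ADAPTIVE PLANS

In this section and the next, investigation is immediate, and $\rho$ and $\mu^0$ refer to the uninterrupted regime. Let $\beta$ be the measure equal to $\gamma_jT_jw$ on cell $j$, and put $c=\alpha+\beta=\rho w$.

Until the last part of the proof of Theorem 3.2, each $b_j$ is piecewise linear with finitely many pieces. Then $c(X)<\infty$, and every run sweeps all of $X$. We assume that $N\le\bar N$. The data are rational and consist of $p_j$, $d_j$, $T_j$, the breakpoints and values of the $b_j$, and the list $P_0,\dots,P_{\bar N}$.

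Write $y\prec x$ if $y$ is swept before $x$ in the run on the false targets alone. Let $E_P$ and $E_Q$ denote expectation when their number has distribution $P$ and $Q$, respectively. Apart from ties, which have measure zero, in (2.5) we have $(\chi,\theta)=(1,\infty)$ if $y\prec x$ and $(\chi,\theta)=(0,0)$ otherwise. Therefore

$$\mu=E_P\iint_{y\prec x}\alpha(dy)\,w(dx)+E_Q\iint_{y\prec x}\beta(dy)\,w(dx). \tag{3.1}$$

Call $w(X\setminus S)$ the *level* of a set $S$. Let $S(W)$ be the set swept when the level first becomes at most $W$. The level at which a $w$-distributed position is swept is uniform on $(0,1)$. Hence (3.1) becomes

$$\mu=\int_0^1\tau(W)\,dW,\qquad \tau(W)=E_P\,\alpha(S(W))+E_Q\,\beta(S(W)). \tag{3.2}$$

For the index plan write $S_0(W)$ and $\tau_0(W)=c(S_0(W))$. These are not random.

A *batch plan* sweeps disjoint sets, called batches, one after another. Each batch is a finite union of intervals, chosen on the basis of the numbers of false targets in the earlier batches. Let $\hat S(W)$ be the union of the batches up to the first one after which the level is at most $W$. In particular, $\hat S(W)$ always includes the first batch. Define $\hat\tau$ from $\hat S$ as in (3.2).

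We allow a batch plan to take the positions of a cell out of order. To execute a batch, advance $b_j$ in each cell $j$ by the $db_j$-measure of the part of the batch in that cell. The measures $w$, $\nu$, and $\beta$ are multiples of $db_j$ on each cell. Thus the levels, the values of $\beta$, and the joint distribution of the counts given $N$ are unchanged. Since $a$ is nondecreasing in $z$, the accumulated value of $\alpha$ does not increase.

The next lemma deals with one range of levels. The cells are replaced by a bounded number of classes, and effort is allocated to the classes in increments of size Δ.

**LEMMA 3.1:** Let $k\ge5$ be an integer, $\epsilon=1/k$, and $\lambda=1+4\epsilon$. Let $H$ and $h$ be rational, with $0<H\le1$ and $2^{-k}H\le h\le H/2$. In time $2^{O(k^6)}$ times a polynomial in the size of the data, $H$, and $h$, one can compute a batch plan which reaches level $\lambda h$, together with the number

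$$\Phi=\int_0^{\lambda H}\hat\tau(\max\{W,\lambda h\})\,dW .$$

For the function $\tau$ of any plan with immediate investigation,

$$\Phi\le\lambda\Big[(1+\epsilon)^2\Big(\int_h^H\tau(W)\,dW+h\tau(h)\Big)+H\tau_0(H)+2\epsilon h\,\tau_0(\epsilon h)\Big]. \tag{3.3}$$

**PROOF:** Put

$$K=S_0(\epsilon h),\quad \bar t=c(K),\quad \kappa=\frac wH+\frac{\alpha}{\bar t}+\frac{\beta}{\bar t},\quad \Gamma=2k+3,\quad \eta=\frac{\epsilon2^{-k}}{\Gamma+3}.$$

The three summands of $\kappa$ have piecewise constant densities with respect to $\kappa$, and these densities sum to one. Cover $[0,1]$ by the bin $[0,\eta]$ and the $O(k^2)$ bins $(\eta(1+\epsilon)^{i-1},\eta(1+\epsilon)^i]$, $i\ge1$. Divide $X\setminus S_0(H)$ into *classes* according to the bins containing the three densities. One density is at least $1/3$ and so lies in one of $O(k)$ bins. The number $J'$ of classes is therefore $O(k^5)$.

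Let $\Delta=\eta/J'$. Arrange each class in decreasing order of $d\nu/d\kappa$. Cut it, in this order, into *increments* of $\kappa$-measure Δ, the last possibly smaller. Retain at most the first $\lceil\Gamma/\Delta\rceil=2^{O(k)}$ increments of each class.

By a *Δ plan* we now mean a batch plan which first sweeps $S_0(H)$ and then, at each step, sweeps the next retained increment of one class. It stops when the level is at most $\lambda h$. We shall see below that the retained increments suffice to reach this level.

*The best Δ plan.* Let $\psi$ be the generating function of $N$, and put $f(S,n)=\psi^{(n)}(1-\nu(S))$. Suppose that disjoint sets $D_i$ have union $S$ and that $\sum n_i=n$. Under $P$, the probability of finding $n_i$ false targets in $D_i$ for all $i$ is

$$f(S,n)\prod_i\nu(D_i)^{n_i}/n_i!\,.$$

Under $Q$, whose generating function is $\psi'/m$, replace $f(S,n)$ by $f(S,n+1)/m$.

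Each increment is counted in $\Phi$ with weight equal to the level just before it is swept. Set $U(S,n)=0$ if $S$ has level at most $\lambda h$. Otherwise set

$$U(S,n)=\min_D\Big\{w(X\setminus S)\Big[\alpha(D)f(S,n)+\frac{\beta(D)}mf(S,n+1)\Big]+\sum_{i=0}^{\bar N-n}\frac{\nu(D)^i}{i!}\,U(S\cup D,n+i)\Big\},$$

where $D$ ranges over the next increments of the classes. By backward induction, the minimizers define a Δ plan with the least $\Phi$, namely

$$\Phi=\lambda H\tau_0(H)+\sum_n\frac{\nu(S_0(H))^n}{n!}\,U(S_0(H),n).$$

There are $2^{O(k^6)}(\bar N+1)$ states. The measures of the increments are rational, with a common denominator of polynomial length. The recursion forms sums of products of $O(\bar N)$ of them, dividing only by $m$ and factorials. This gives the stated running time.

Randomization cannot lower this minimum. Neither can the use of the positions of the false targets within swept batches. Indeed, given the counts, those positions have the same distribution under $P$ and $Q$ and are independent of the rest of the configuration. To prove (3.3), it therefore suffices to imitate a given plan $\pi$ by a Δ plan which uses randomization and positions. We do this in three steps.

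*Step 1: Bounding the effort.* Let $\pi'$ follow $\pi$ and stop at level $h$, unless the swept set $S$ first satisfies $\max\{\alpha(S),\beta(S)\}=k\bar t$. In that case $\pi'$ switches to sweeping the rest of $K$. It does so in increasing order of $d\beta/dw$ if $\alpha(S)=k\bar t$, and in increasing order of $d\alpha/dw$ otherwise. Ties are broken by position.

Fix $W\in[h,H]$, and let $S'$ be the set swept by $\pi'$ on reaching level $W+\epsilon h$. We claim that in every run

$$\alpha(S')\le(1+\epsilon)\alpha(S(W)),\qquad \beta(S')\le(1+\epsilon)\beta(S(W)). \tag{3.4}$$

If no switch has occurred by then, $S'\subset S(W)$. Suppose instead that a switch occurred at $S\subset S(W)$, with $\alpha(S)=k\bar t$. Then

$$\alpha(S')\le\alpha(S)+\bar t=(1+\epsilon)\alpha(S).$$

Also $S\cup(S(W)\cap K)$ has level at most $W+\epsilon h$. The order used by $\pi'$ reaches that level at the least cost in $\beta$ among all additions from $K$. Hence $\beta(S')\le\beta(S(W))$. The other case is symmetric, and (3.4) follows.

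The whole set swept by $\pi'$ has $c$-measure at most $(2k+1)\bar t$. Its part outside $S_0(H)$ thus has $\kappa$-measure at most $2k+2$.

*Step 2: Making the plan discrete.* Cut the cells into finitely many intervals of $\kappa$-measure at most $\eta/J$, each lying in $S_0(H)$ or in one class. Request the contents of the first interval of every cell. Run $\pi'$, and whenever it reaches the end of an interval, request the next interval of that cell.

At every moment the requested set contains the set swept by $\pi'$ and exceeds it by $\kappa$-measure at most $\eta$. Its part outside $S_0(H)$ has $\kappa$-measure at most $\Gamma$. A request need only be answered by a count. The positions and lengths which $\pi'$ requires can then be drawn at random from their conditional distribution, which does not involve $N$.

*Step 3: Exchanging positions within a class.* Treat $S_0(H)$ as one more class, ordered arbitrarily and swept at the outset. When an interval $I$ in a class $G$ is requested, answer with the number of false targets in the next unread stretch of $G$ of $\nu$-measure $\nu(I)$.

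Suppose the earlier answers total $n$ and the earlier requests have total $\nu$-measure $u$. Given $N$ and the earlier answers, the new answer is binomial with parameters $N-n$ and $\nu(I)/(1-u)$, exactly as a true answer would be. The simulated run of $\pi'$ therefore has the correct distribution under both $P$ and $Q$.

Before answering, sweep increments of $G$ until their total $\kappa$-measure is at least that of all requests from $G$, including $I$. An initial part of $G$ has the greatest $\nu$-measure among subsets of $G$ with the same $\kappa$-measure. Hence the stretch to be read has been swept, and the answer is available. This rule, stopped at level $\lambda h$, is a Δ plan. For the estimates we let it continue to the end of $\pi'$.

Let $S''$ and $\hat S$ be the requested set and the set actually swept when the simulated $\pi'$ reaches level $W+\epsilon h$. For each of the $J'$ classes,

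$$\kappa(S''\cap G)\le\kappa(\hat S\cap G)\le\kappa(S''\cap G)+\Delta . \tag{3.5}$$

On a class, each of the three densities either is at most $\eta$ or varies by a factor of at most $1+\epsilon$. Summing over the classes and using the right side of (3.5),

$$\begin{aligned}\alpha(\hat S)&\le\alpha(S_0(H))+(1+\epsilon)\alpha(S'')+(\Gamma\eta+J'\Delta)\bar t\\ &\le\alpha(S_0(H))+(1+\epsilon)\alpha(S')+\epsilon h\bar t/H .\end{aligned} \tag{3.6}$$

The same holds for $\beta$.

We next bound the level of $\hat S$. If the density of $w/H$ on $G$ exceeds $\eta$, the left side of (3.5) gives $w(G\setminus\hat S)\le(1+\epsilon)w(G\setminus S'')$. Otherwise $w(G\setminus\hat S)\le w(G\setminus S'')+\eta H\kappa(S''\cap G)$. Thus

$$w(X\setminus\hat S)\le(1+\epsilon)(W+\epsilon h)+\epsilon h\le\lambda W .$$

Taking $W=h$ shows that the retained increments suffice to reach level $\lambda h$. In general $\hat S(\lambda W)\subset\hat S$, so (3.4) and (3.6) yield

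$$\hat\tau(\lambda W)\le\tau_0(H)+(1+\epsilon)^2\tau(W)+2\epsilon h\,\tau_0(\epsilon h)/H\qquad\text{for }h\le W\le H .$$

Since $\Phi=\lambda\int_0^H\hat\tau(\lambda\max\{W,h\})\,dW$, inequality (3.3) follows. This proves the lemma.

**THEOREM 3.2:** Assume (1.1), with rational data and with $N$ bounded and its probabilities listed. Suppose that the $b_j$ are all piecewise linear with finitely many pieces, or all of the form $1-e^{-z/\omega_j}$. For $0<\varepsilon<1$, one can compute a plan with immediate investigation and a number $\bar\mu$ such that

$$\mu\le\bar\mu\le(1+\varepsilon)\mu^\dagger .$$

The time required is $2^{O(\varepsilon^{-6})}$ times a fixed polynomial in the size of the data.

**PROOF:** Consider first the piecewise linear case. Take $k$, $\epsilon$, and $\lambda$ as in Lemma 3.1. For $s\in\{1,\dots,k\}$, put $H_0=1$ and $H_i=2^{-s-(i-1)k}$ for $i\ge1$. Let $i^*$ be the first index with $H_{i^*}c(X)\le\epsilon\mu^0$. It is polynomially bounded.

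For $i=0,\dots,i^*-1$ in turn, execute the plan of Lemma 3.1 with $(H,h)=(H_i,H_{i+1})$, and call its value $\Phi_i$. Each stage is run as if from the beginning, consulting the record for positions already swept. After the last stage, sweep whatever remains.

Stage $i$ contributes to $S(W)$ only if $W<\lambda H_i$. Its contribution to $\tau(W)$ is then at most $\hat\tau_i(\max\{W,\lambda H_{i+1}\})$. By (3.2), the combined plan has

$$\mu\le\bar\mu=\sum_{i<i^*}\Phi_i+\lambda\epsilon\mu^0 .$$

Choose the $s$ which minimizes $\bar\mu$.

Every nonnegative nonincreasing function $g$ satisfies $\sum_{l\ge1}2^{-l}g(2^{-l})\le2\int_0^1g$. Hence the average over $s$ of $\sum_{i\ge1}H_ig(H_i)$ is at most $2\epsilon\int_0^1g$. Apply this to $\tau_0(W)$, to $\epsilon\tau_0(\epsilon W)$, and to the function $\tau$ of any plan $\pi$ with immediate investigation. Since $\tau_0(1)=0$, summing (3.3) gives

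$$\bar\mu\le\lambda\big[(1+\epsilon)^2(1+2\epsilon)\mu(\pi)+7\epsilon\mu^0\big].$$

By Theorem 2.3, $\mu^0\le2\mu(\pi)$. Thus $\bar\mu\le(1+O(\epsilon))\mu^\dagger$, and it suffices to take $k$ to be a large multiple of $1/\varepsilon$.

In the exponential case use $v=b_j(z)$ as the coordinate in cell $j$. Only $\alpha$ then depends on $b_j$, and it has density $\omega_j/(1-v)$. Let $\zeta$ be a negative integral power of $1+\epsilon$. Replace $1/(1-v)$ by the largest power of $1+\epsilon$ not exceeding $\min\{1/(1-v),1/\zeta\}$. This defines a piecewise linear problem in which all sweeping is at least as fast. Its optimum is therefore at most $\mu^\dagger$.

Follow the plan computed for that problem, but skip the positions with $v>1-\zeta$ and treat them as empty. When it ends, search the cells at rates proportional to $\omega_j$. If no object has $v>1-\zeta$, the time taken is at most $1+\epsilon$ times that in the piecewise linear problem. With $\Omega=\sum\omega_j$, the remaining outcomes contribute at most

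$$(\bar N+1)\,\zeta\,\big[\Omega\log(1/\zeta)+\bar N\max_jT_j+\Omega\big].$$

Since $\mu^\dagger\ge\sum p_j\omega_j$, this can be made at most $\epsilon\sum p_j\omega_j\le\epsilon\mu^\dagger$ with $\log(1/\zeta)$ polynomial in $k$ and the size of the data. The piecewise linear problem then has polynomial size. We multiply its bound $\bar\mu$ by $1+\epsilon$ and add $\epsilon\sum p_j\omega_j$. This proves the theorem.

In the piecewise linear case, stage $i$ has $2^{O(k)}$ batches and is reached with probability at most $\lambda H_i$. The expected number of times the searcher must choose a new batch is therefore $2^{O(1/\varepsilon)}$, whatever the number of cells and false targets.

## 4. DIFFICULTY OF EXACT OPTIMIZATION

We now show that one possible false target is enough to make the adaptive problem hard. We use the fact that computing the largest number of edges in a cut of a graph is NP-hard [3]. In this section a *constant* is a number which can be computed in polynomial time from the instance and does not depend on the ordering or plan chosen.

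Suppose items $i$ have rational data $w_i>0$, $c_i$, and $\mathbf z_i\in\mathbb R^2$. For a linear ordering $\prec$ of the items, put

$$\Psi(\prec)=\sum_{i\prec j}\big[w_iw_jc_i-\tfrac12\det(\mathbf z_i,\mathbf z_j)\big].$$

**LEMMA 4.1:** It is NP-hard to compute $\min\Psi$ with error at most $1/4$. This remains true when the $\mathbf z_i$ have positive coordinates and all the data and the $1/w_i$ are bounded by a polynomial in the number of items.

**PROOF:** Given a graph, make two *free items* $u^\pm$ for each vertex $u$, with nominal vectors $(\pm1,0)$. Make two free items $e^\pm$ for each edge $e$, with nominal vectors $(0,\pm1)$. Let there be $r$ free items in all.

Give each free item $c_i=0$, a common weight $w_i=w_0$, and a rational unit vector $\mathbf z_i$ within $1/(100r^2)$ of its nominal vector. Using the rational parametrization of the circle, choose these unit vectors distinct, with mutual distances at least an inverse polynomial in $r$.

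Lay out *slots* $0,\dots,B$ in a row, with one consecutive block for each vertex. The block of $u$ contains, in order,

(i) a slot owned by $u^+$;

(ii) a slot owned by $e^+$ and a slot owned by $e^-$, for each edge $e$ at $u$;

(iii) a second slot owned by $u^+$;

(iv) a slot owned by $u^-$.

Let $i(l)$ be the owner of slot $l$, and define $\mathbf f_l$ by $\det(\mathbf f_l,\mathbf z)=\Lambda_1\,\mathbf z_{i(l)}\cdot\mathbf z$ for all $\mathbf z$. For $l=1,\dots,B$ add a *marker* item with weight $1$, with $c=\Lambda_2l$, and with vector $\mathbf f_l-\mathbf f_{l-1}$. We choose $\Lambda_1$, $\Lambda_2$, and $1/w_0$, in this order, to be sufficiently large polynomials in $r$.

By the last choice, replacing $w_0$ by zero changes $\Psi$ by at most $1/100$. We make this replacement in the analysis. Any inversion of the markers then adds at least $\Lambda_2$ to $\sum w_iw_jc_i$. Thus in an optimal ordering the markers appear in their natural order, and the gaps before, between, and after them are the slots.

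A free item $i$ in slot $l$ contributes, with the markers,

$$-\tfrac12\big[\det(\mathbf f_l-\mathbf f_0,\mathbf z_i)+\det(\mathbf z_i,\mathbf f_B-\mathbf f_l)\big]=-\Lambda_1\,\mathbf z_{i(l)}\cdot\mathbf z_i+\text{constant}.$$

The pairs of free items contribute at most $r^2$ in absolute value. By the choice of $\Lambda_1$, each free item therefore occupies a slot which it owns. All such placements have the same contribution from pairs involving markers.

It remains to evaluate the pairs of free items. Using the nominal vectors causes a total error of at most $1/100$, and leaves only the pairs consisting of a vertex item and an edge item. Put $s_u=1$ or $-1$ according as $u^+$ is in its first or second slot.

Suppose $e^\pm$ is in the block of $u$. Its determinants with the two vertex items of any other block cancel. Those with $u^+$ and $u^-$ sum to $\pm(s_u+1)$. The best placement of $e^+$ and $e^-$ for the edge $e=\{u,v\}$ thus contributes $-\frac12|s_u-s_v|$ to $\Psi$. Hence, with error at most $1/50$, $\min\Psi$ is a constant minus the size of a maximum cut.

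Finally, for any vector $\mathbf k$, replace $\mathbf z_i$ by $\mathbf z_i+w_i\mathbf k$ and $c_i$ by $c_i+\det(\mathbf z_i,\mathbf k)/w_i$. This changes each summand of $\Psi$ by a term symmetric in $i$ and $j$, so it changes $\Psi$ by a constant. A polynomially large $\mathbf k$ makes all coordinates positive. This proves the lemma.

**THEOREM 4.2:** For some fixed $k_0$, it is NP-hard to approximate $\mu^\dagger$ within a factor $1+J^{-k_0}$, even when $N\le1$ and each $b_j$ has the form $\min\{1,z/\omega_j\}$.

**PROOF:** When $N\le1$, we have $Q_0=1$. Let $\prec$ now denote the order of sweeping in the run on the empty configuration. Let $u(x)=m\nu\{y:y\prec x\}$, the probability that a false target is met before $x$.

Consider a pair $x\prec y$ in the first term of (3.1). If no false target is met before $x$, the pair contributes $a(x)$. Otherwise it contributes at least $\min\{a(x),a(y)\}$. Equality holds for all pairs if, after meeting the false target, the plan sweeps in increasing order of $a$. Therefore

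$$\mu^\dagger=\inf_\prec\iint_{x\prec y}\big[\rho(x)-u(x)(a(x)-a(y))^+\big]\,w(dx)\,w(dy). \tag{4.1}$$

For the stated $b_j$, the functions $a$ and $\rho$ have values $a_j$ and $\rho_j$ throughout cell $j$. We may prescribe any positive $p_j$, $\delta_j$, $a_j$, $\rho_j$ with $\sum p_j=1$, $\sum\delta_j\le1$, and $\rho_j>a_j$. They are obtained by taking $P_1=\sum\delta_j$, $\omega_j=p_ja_j$, and $T_j=(\rho_j-a_j)p_j/\delta_j$.

Take an instance of Lemma 4.1 with items $1,\dots,J-1$ and $\mathbf z_i=(z_{i1},z_{i2})$. For small $\eta>0$ and $i<J$, put

$$p_i=\eta w_i,\qquad\delta_i=\eta z_{i1},\qquad a_i=1+z_{i2}/w_i,\qquad\rho_i=c_i+\Lambda_3,$$

where $\Lambda_3$ is polynomially large and makes $\rho_i>a_i$. For the last cell put

$$p_J=1-\eta\sum w_i,\qquad\delta_J=\eta^2,\qquad a_J=1,\qquad\rho_J=\max_{i<J}\rho_i .$$

Below, the factors implied by $O(\cdot)$ are polynomial in $J$ and independent of $\eta$ and the order.

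Move all of cell $J$ to the end of the order. This does not increase the cost of any reversed pair in (4.1), since $a_J$ is least and $\rho_J$ is greatest. It decreases $u$ by at most $\eta^2$ on the other cells, which have total probability $O(\eta)$. So, with error $O(\eta^3)$, we may suppose that cell $J$ comes last.

The term containing $u$ in (4.1) contributes $O(\eta^3)$ from pairs with both members outside cell $J$. Let $\pi_{ij}$ be the probability that a uniform random position of cell $i$ precedes an independent one of cell $j$. Then $\pi_{ii}=1/2$ and $\pi_{ij}+\pi_{ji}=1$. The integral in (4.1) equals

$$\text{constant}+\eta^2\sum_{i,j<J,\ i\ne j}\pi_{ij}\,[w_iw_jc_i-z_{i1}z_{j2}]+O(\eta^3).$$

Now $z_{i1}z_{j2}-\frac12\det(\mathbf z_i,\mathbf z_j)$ is symmetric in $i$ and $j$. Up to a constant, the sum is thus the expectation of $\Psi$ when the cells are ordered according to one independent random position from each. This expectation is at least $\min\Psi$. It equals $\min\Psi$ when whole cells are swept in an optimal order. Hence

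$$\mu^\dagger=\text{constant}+\eta^2\min\Psi+O(\eta^3).$$

Choose $\eta$ to be an inverse polynomial in $J$, so small that the error is below $\eta^2/8$. Since $\mu^\dagger\le\rho_J$ is polynomially bounded, an approximation within a factor $1+J^{-k_0}$, for large enough $k_0$, determines $\min\Psi$ with error at most $1/4$. The theorem follows from Lemma 4.1.

## 5. EXAMPLE

The proof of (1.3) treats the terms for different $n$ separately, as though the searcher were told the number of false targets. The following example shows that nothing is lost by this. Fix any distribution $P$ with $0<m<\infty$.

Take three cells with $b_j(z)=\min\{1,z/(p_ja_j)\}$ and with deterministic investigation times $T_j$. In both regimes $Y$ then equals $\gamma_jT_j$ on cell $j$, and $R=a+Y$. For small $\eta>0$, choose the data as follows, the last column determining $T_j$.

| Cell | $p_j$ | $d_j$ | $a_j$ | $\gamma_jT_j$ |
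|---|---|---|---|---|
| 1 | $(1-\eta)/2$ | $\eta$ | $1$ | $\eta$ |
| 2 | $(1-\eta)/2$ | $\eta$ | $\eta$ | $1$ |
| 3 | $\eta$ | $1-2\eta$ | $3$ | $1$ |

Cell 1 is costly to sweep, and the contacts in cell 2 are costly to investigate. Cell 3 is unlikely to contain the target, but it offers a cheap count of the false targets. Since $R=1+\eta$ on cells 1 and 2 and $R=4$ on cell 3, we have $\mu^0\to1/2$ as $\eta\to0$.

Consider the following plan with immediate investigation. Sweep cell 3, and let $n$ be the number of false targets found there. If $P_n\ge Q_n$, sweep cell 2 and then cell 1. Otherwise sweep cell 1 and then cell 2.

For fixed $n$, the probability that $n$ false targets all lie in cell 3 tends to one. By (2.5), the pair $(A_n,B_n)$ tends to $(1/8,3/8)$ if $P_n\ge Q_n$ and to $(3/8,1/8)$ otherwise. Both quantities are at most $3$, so (2.4) and dominated convergence give

$$\mu\to\sum_n\Big[\tfrac18\max(P_n,Q_n)+\tfrac38\min(P_n,Q_n)\Big]=\tfrac18(1+\sigma)+\tfrac38(1-\sigma)=\tfrac12\Big(1-\frac\sigma2\Big).$$

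Together with Theorem 2.3, this shows that for every $P$, in either regime,

$$\inf\frac{\mu^*}{\mu^0}=1-\frac\sigma2 ,$$

where the infimum is over all search problems satisfying (1.1) in which $N$ has distribution $P$. In particular, the Poisson distributions are the only ones for which a nonadaptive plan is always optimal. If $N$ is a known positive integer, then $\sigma=1$, and the saving can come arbitrarily close to one half.

Finally, consider a semiadaptive plan which always sweeps where the ratio (2.2), computed with the updated intensity of false targets, is largest. Updating multiplies all the $\delta_j$ by a common factor $\Lambda\ge0$. The reciprocal ratios of the three cells become $1+\eta\Lambda$, $\eta+\Lambda$, and $3+\Lambda$, so cell 3 is always swept last.

For each fixed $n$, with probability tending to one, this plan sweeps cells 1 and 2 exactly as it would with no false targets. Hence $A_n-A_0\to0$ and $B_n-B_0\to0$, while $A_0+B_0\to1/2$. Its mean time therefore tends to $1/2$, and in the limit it obtains none of the available saving.

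## REFERENCES

[1] Barbour, A. D., Holst, L., and Janson, S., *Poisson Approximation* (Oxford University Press, 1992).

[2] Dobbie, J. M., "Some Search Problems with False Contacts," Operations Res. *21*, 907–925 (1973).

[3] Garey, M. R., Johnson, D. S., and Stockmeyer, L., "Some Simplified NP-Complete Graph Problems," Theoret. Comput. Sci. *1*, 237–267 (1976).

[4] Gittins, J. C., "Bandit Processes and Dynamic Allocation Indices," J. Roy. Statist. Soc. B *41*, 148–177 (1979).

[5] Kleinberg, R., Waggoner, B., and Weyl, E. G., "Descending Price Optimally Coordinates Search," Proc. ACM Conference on Economics and Computation (2016).

[6] McCray, J. P., *Optimal Semi-Adaptive Search with False Targets*, Master's thesis, Naval Postgraduate School (2017).

[7] Sitters, R., "Polynomial Time Approximation Schemes for the Traveling Repairman and Other Minimum Latency Problems," SIAM J. Comput. *50*, 1580–1602 (2021).

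[8] Stone, L. D., "Incremental Approximation of Optimal Allocations," Nav. Res. Log. Quart. *19* (1972).

[9] Stone, L. D., *Theory of Optimal Search* (Academic Press, N.Y., 1975).

[10] Stone, L. D. and Stanshine, J. A., "Optimal Search Using Uninterrupted Contact Investigation," SIAM J. Appl. Math. *20*, 241–263 (1971).

[11] Stone, L. D., Stanshine, J. A., and Persinger, C. A., "Optimal Search in the Presence of Poisson-Distributed False Targets," SIAM J. Appl. Math. *23*, 6–27 (1972).

[12] Weber, R., "On the Gittins Index for Multiarmed Bandits," Ann. Appl. Probab. *2*, 1024–1033 (1992).

[13] Weitzman, M. L., "Optimal Search for the Best Alternative," Econometrica *47*, 641–654 (1979).
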